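# Linearizing multivariate distributions through slicing: one dependent slice forces mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing methods analyze a multivariate distribution by transforming each of its univariate projections into a linear space. Their output describes a multivariate distribution only if averages formed slice by slice fit together. We determine when this happens. On a bounded domain, as soon as one slice is a strictly monotone function of two or more others, the only slice-wise averages that always fit together are mixtures with fixed weights. Three slices suffice, they may be curved, and each may be treated by a different rule. For smooth compactly supported densities, the rules need not even be measurable. Consequently, under a mild continuity condition, no slice-wise transformation that uses more than $p$ directions maps the densities on a $p$-dimensional domain onto a linear space. When all directions are used, only affine transformations have a convex range. The number $p$ is sharp.

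## 1 Introduction

Samples of probability distributions cannot be analyzed directly with linear methods, because a linear combination of densities need not be a density. For univariate densities, Petersen and Müller [17] removed this obstacle with the log quantile density (LQD) transformation. Its range is a linear space, so every mean, principal component approximation and mode of variation computed there represents a density.

Chen and Müller [6] carried this approach to $\mathbb R^p$ by applying a univariate transformation to every slice of the Radon transform. They note that the range of the resulting map need not fill the target space, and they return to densities through a regularized inverse. Since their framework admits a broad class of univariate transformations, it raises a basic question: is there a choice for which the range is linear, or at least convex? Convexity of such a range is an assumption in the theory of sliced Wasserstein regression [5].

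For the quantile transformation the answer is known to be negative. Averaged quantile functions need not be the slices of a distribution [2], and the sliced Wasserstein space is not geodesic [12, 16], although special geodesics exist [11]. These results concern one transformation and use all directions. They leave open whether another transformation, a finite set of directions, or curved slices would do better. Bayes space methods [7, 10] have a linear range, but they act on the joint density rather than on slices.

The closest general results come from opinion pooling. McConway [15] showed that a pooling rule that commutes with all marginalizations and preserves common null events is a mixture; see [14] for densities and [8] for smaller families of events. In these theorems the pooled probability of an event depends only on the individual probabilities of that event. A slice-wise rule may instead use entire univariate distributions. In convex geometry, Gardner, Hug and Weil [9] classified the operations on convex bodies that commute with all projections.

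We answer the question for all univariate transformations at once, with the smallest possible number of slices. Theorem 1 shows that a single relation among finitely many slices forces slice-wise averages to be mixtures. Theorem 2 deduces that at most $p$ directions can carry a nonaffine transformation if the range is convex, and that a linear range is impossible with more than $p$ directions. Proposition 1 shows that $p$ directions can be accommodated. Curved slices generally satisfy no moment identities, so the proof does not use the range conditions of the Radon transform. It rests on positivity and stochastic order.

## 2 Preliminaries

### 2.1 Densities and Slices

We assume the following throughout.

**(D1)** The set $D\subset\mathbb R^p$, $p\ge2$, is compact and convex, with nonempty interior $\Omega$.

Fix $\kappa\in\{0,1,\dots,\infty\}$. Let $\mathcal F$ be the set of strictly positive $C^\kappa$ densities on $D$, with bounds that may depend on the density, and let $u$ be the uniform density. For an open set $U$, let $\mathcal K(U)$ be the set of $C^\infty$ probability densities with compact support in $U$. We write $\mathcal P(S)$ for the probability measures on $S$, and identify densities with measures. The 2-Wasserstein and $\infty$-Wasserstein distances are $d_W$ and $W_\infty$.

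For a continuous function $s_j:D\to\mathbb R$ with range $I_j$, the *slice* $R_j\mu$ is the law of $s_j$ under $\mu$. The Radon slice $R_\theta\mu$ corresponds to $\langle\theta,\cdot\rangle$, where $\theta$ lies in the unit sphere $\Theta$. We call $s_0,\dots,s_r$ *linked* if $r\ge2$ and the following holds.

**(S1)** The functions $s_1,\dots,s_r$ are smooth on $\Omega$ with linearly independent gradients, and $G=(s_1,\dots,s_r)(\Omega)$ has Lipschitz boundary. Moreover, $s_0=\varphi(s_1,\dots,s_r)$, where $\varphi$ is smooth with nowhere vanishing partial derivatives on an open box containing $\overline G$.

Every minimal linearly dependent set of at least three directions gives linked slices, since $G$ is then convex and $\varphi$ is linear. Examples are three pairwise nonparallel directions in a plane, and $p+1$ directions in general position.

### 2.2 Slice-wise Averaging Rules

Fix $n\ge2$, and let $\mathcal C$ be $\mathcal F$ or $\mathcal K(\Omega)$. A *rule on $\mathcal C$* is a family of maps
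$$T_j:(R_j\mathcal C)^n\to\mathcal P(I_j),\qquad j=0,\dots,r.$$
Operations on $n$-tuples are understood componentwise. We consider three properties.

**(R1)** *Unanimity.* $T_j(g,\dots,g)=g$.

**(R2)** *Consistency.* For every $f\in\mathcal C^n$ there is $A\in\mathcal P(D)$ with $R_jA=T_j(R_jf)$ for all $j$.

**(R3)** *Continuity.* If $g^m\to g$ in $L^1$ within $(R_j\mathcal C)^n$, then $T_j(g^m)\to T_j(g)$ weakly.

We call $A$ an *output* for $f$. It need not be unique or have a density.

An injective map $\psi$ from univariate densities to a real vector space defines the averages
$$T^t(g_1,g_2)=\psi^{-1}\big((1-t)\psi(g_1)+t\psi(g_2)\big),\qquad 0\le t\le1,\tag{1}$$
whenever the right side exists. With $Q$ the quantile function of $g$, the standard examples are the quantile transformation $Q$, the LQD transformation $\log Q'$, and the log-ratio transformation $\log g$. The last two are taken modulo additive constants, which accounts for the normalization in their inverses. All three give averages satisfying (R1) and (R3); see Appendix A.6.

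## 3 Rigidity of Slice-wise Averaging

Mixtures satisfy (R1)–(R3). Our main result is the converse.

**Theorem 1.** *Assume (D1) and (S1). Let $T$ be a rule on $\mathcal K(\Omega)$ satisfying (R1)–(R2), or a rule on $\mathcal F$ satisfying (R1)–(R3). Then there are constants $w_i\ge0$ with $\sum_iw_i=1$ such that*
$$T_j(g_1,\dots,g_n)=\sum_{i=1}^nw_ig_i\qquad\text{for all inputs and all }j=0,\dots,r.$$

The proof has three stages. First, the boundary of $D$ prevents an output from moving past its inputs at one location. The relation among the slices carries this constraint into the interior, where it makes the rule monotone in stochastic order. Second, a $2\times2$ table with fixed margins, the switching configuration of discrete tomography [19], shows that the rule is a mixture on short intervals. Third, a construction at several scales shows that if all slices but one are averaged as mixtures, so is the last. This spreads the conclusion over the whole domain.

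Since the first case of the theorem needs no regularity, it also applies to limits of approximately consistent rules. Define the *defect* of a rule on $\mathcal F$ by
$$\Delta(T)=\sup_{f\in\mathcal F^n}\ \inf_{A\in\mathcal P(D)}\ \max_jd_W\big(R_jA,T_j(R_jf)\big).$$
For $h\in(R_j\mathcal K(\Omega))^n$ and $0<\varepsilon<1$, put $h^\varepsilon=(1-\varepsilon)h+\varepsilon R_ju\in(R_j\mathcal F)^n$.

**Corollary 1.** *Assume (D1) and (S1), and fix $j$, $h$ and $\eta>0$. There is $\varepsilon_0\in(0,1)$ with the following property. For every unanimous rule on $\mathcal F$ with $\Delta(T)\le\varepsilon_0$ and every $\varepsilon\le\varepsilon_0$, the measure $T_j(h^\varepsilon)$ is within $d_W$-distance $\eta$ of a mixture of $h_1,\dots,h_n$.*

A main reason for using nonlinear transformations is that they can average two separated bumps to a bump between them. By Corollary 1, doing so costs a positive defect, with a lower bound that does not depend on the transformation.

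## 4 Multivariate Density Transformations

### 4.1 Dependent Slices

Let $E\subset\Theta$ be a finite or infinite set of pairwise nonparallel directions. For each $\theta\in E$, let $\psi_\theta$ be an injective map from $R_\theta\mathcal F$ to a real vector space. As in [6], set
$$\Psi(f)=\big(\psi_\theta(R_\theta f)\big)_{\theta\in E}.$$
We require only the following.

**(T1)** For each $\theta$ and $t$, the average (1) is continuous in the sense of (R3) on the set where it is defined.

Call $\theta\in E$ *dependent* if it lies in the span of $E\setminus\{\theta\}$.

**Theorem 2.** *Assume (D1) and (T1).*

*(i) If $\Psi(\mathcal F)$ is convex, then $\psi_\theta$ is affine for every dependent $\theta$. In particular, at most $p$ of the $\psi_\theta$ are nonaffine.*

*(ii) If every direction is dependent, then $\Psi(\mathcal F)$ is convex if and only if every $\psi_\theta$ is affine.*

*(iii) If $E$ is linearly dependent, in particular if $|E|>p$, then $\Psi(\mathcal F)$ is not a linear or affine space.*

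Appending further components to $\Psi$ does not evade (i) or (iii), because coordinate projections preserve convex sets and affine spaces. The proof applies equally to linked curved slices.

**Corollary 2.** *Let $\psi$ be the LQD, quantile or log-ratio transformation. For any three pairwise nonparallel coplanar directions, there are $f_1,f_2\in\mathcal F$ whose midpoints $T^{1/2}(R_\theta f_1,R_\theta f_2)$ in these directions are not the slices of any distribution on $D$. For such a pair,*
$$\inf_{A\in\mathcal P(D)}\int_\Theta d_W^2\big(R_\theta A,\,T^{1/2}(R_\theta f_1,R_\theta f_2)\big)\,d\theta>0.$$

For a random density equal to $f_1$ or $f_2$ with equal probability, these midpoints are the slices encoded by the transformed mean, through which all modes of variation pass. No inverse map, however regularized, can reproduce them. This does not conflict with the convergence statements in [6], which either compare two regularized quantities or let the number of components grow.

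### 4.2 Independent Slices

The threshold in Theorem 2 is attained. The construction below combines known tools: the LQD transformation [17], the interaction part of a log copula density [10], and the Schrödinger system [4].

Let $D=[0,1]^p$, and let $\mathcal F_b\supset\mathcal F$ be the densities bounded away from zero and infinity. For $f\in\mathcal F_b$, let $c_f$ be its copula density and $\xi_j$ the LQD transform of its $j$th margin, centered to have integral zero. Let $\Pi$ be the orthogonal projection in $L^2(D)$ onto the complement of the additive functions $\sum_ja_j(x_j)$. Define
$$\Psi_*(f)=(\xi_1,\dots,\xi_p,\Pi\log c_f)\in\mathcal H:=L^2_0[0,1]^p\times\Pi L^2(D),$$
where $L_0^2$ denotes functions with integral zero.

**Proposition 1.** *The map $\Psi_*$ is a bijection from $\mathcal F_b$ onto the linear space of bounded elements of $\mathcal H$. On every set bounded in the uniform norm, its inverse is Lipschitz from $\mathcal H$ to $(\mathcal P(D),d_W)$. The first $p$ components also map $\mathcal F$ onto a linear space.*

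Thus $p$ slices can be treated exactly by the LQD transformation, with a stable inverse that needs no regularization parameter.

## 5 Illustrations

**Blood pressure.** Suppose that joint distributions of systolic and diastolic pressure are averaged by a unanimous, continuous method that treats each of the two margins on its own. If the method also treats pulse pressure, their difference, on its own, then all three averages are mixtures. The same holds for height, weight and body mass index.

**Circular slices.** In the plane, the distances to three sufficiently remote points in pairwise nonparallel directions satisfy (S1). After subtracting constants, they are small smooth perturbations of linear slices. Replacing lines by such circles therefore does not help.

**The role of the assumptions.** Outputs must remain in $D$. The centered linear pool [13], which translates the inputs to a common mean before mixing, commutes with linear slices but can move mass outside $D$.

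On $\mathcal F$, condition (R3) cannot simply be omitted. Suppose that three linear slices of a polygon all have their unique minimum at a vertex $v$. Then $f(v)$ can be read from the slope of each slice at its endpoint. Mixing with weights proportional to $f_i(v)$ satisfies (R1)–(R2), but the weights are not fixed.

## 6 Conclusion and Limitations

The univariate transformation approach extends exactly to $p$ linear slices and no further. Once slices are linked, a transformation with convex range can only reproduce ordinary averaging of their densities.

The results concern methods that must work on a full nonparametric class, and do not exclude linear structure on special subfamilies. Corollary 1 is proved by compactness and gives no explicit constant. It also does not say how large the inconsistency is for a particular data set, where slicing may remain a useful approximation.

## A Proofs

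In A.1–A.3, $T$ is a rule on $\mathcal K(\Omega)$ satisfying (R1)–(R2).

By the normal form of a submersion and a partition of unity, $(s_1,\dots,s_r)$ maps $\mathcal K(\Omega)$ onto $\mathcal K(G)$. We may therefore work on the connected open set $G$, with $s_k(x)=x_k$ for $k\ge1$, $s_0=\varphi$, and outputs in $\mathcal P(\overline G)$. Put $I_j^\circ=s_j(G)$, so that $R_j\mathcal K(G)=\mathcal K(I_j^\circ)$.

After changing signs of coordinates, all partial derivatives of $\varphi$ are negative. By the mean value theorem, there is $C_0$ such that any $x,x'\in\overline G$ satisfy
$$\sum_{k=0}^rc_k\big(s_k(x')-s_k(x)\big)=0\quad\text{for some }c_0,\dots,c_r\in[C_0^{-1},C_0].\tag{2}$$
Any $r$ of the $r+1$ slices are thus jointly injective on $\overline G$, and they form a smooth chart on $G$. We specify inputs by prescribing the joint law of $r$ slices.

To *pin* a slice at $y$ means to give it a smooth density supported within $\delta$ of $y$, the same for all $n$ inputs and independent of the other prescribed slices. By (R1), a pinned slice stays within $\delta$ of $y$ under the output.

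### A.1 Confinement and Automatic Continuity

**Lemma 1.** *There are $x^*\in G$ and open intervals $J_j\ni s_j(x^*)$ such that, if all $h_i$ are supported in $[a,b]\subset J_j$, then so is $T_j(h)$.*

*Proof.* For $z\in I_j^\circ$, let $e_j^+(z)$ be the supremum of those $\varepsilon\in[0,1]$ for which $T_j(h)((z,\infty))=0$ whenever $h$ is supported in $(z-\varepsilon,z)$. Define $e_j^-(z)$ by reversing the order.

*One of these numbers is positive.* By Rademacher's theorem and the area formula [3], almost every line $\ell=\mathbb R\times\{y\}$ meets $\partial G$ only at points where $\partial G$ has a tangent plane transversal to $\ell$. Choose such a line that meets $G$. Let $\bar x$ be the point of $\ell\cap\overline G$ with the largest first coordinate. A short open segment of $\ell$ ending at $\bar x$ lies in $G$.

The gradients of $s_0$ and $s_1$ are not parallel. For some $j\in\{0,1\}$, the gradient of $s_j$ is therefore not normal to $\partial G$ at $\bar x$, which gives $s_j(\bar x)\in I_j^\circ$.

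Let $h$ be supported in the image of the segment under $s_j$. Give $s_j$ the laws $h_i$ and pin $s_2,\dots,s_r$ at $y$. Letting $\delta\to0$ and taking a weak limit of outputs shows that $T_j(h)$ is a slice of a measure on $\ell\cap\overline G$. Since $s_j$ is monotone along $\ell$, one of $e_j^\pm(s_j(\bar x))$ is positive. Choose $x^*\in G$ with $s_j(x^*)=s_j(\bar x)$, and a compact cube $N\subset G$ centered at $x^*$.

*Positivity spreads.* We claim that for some $c\in(0,1)$,
$$e_k^\mp(s_k(x))\ge c\,e_j^\pm(s_j(x))\qquad\text{for all }x\in N\text{ and }j\ne k.\tag{3}$$
Let $0<\varepsilon<e_j^+(s_j(x))$, and let $h$ be supported in $(s_k(x),s_k(x)+c\varepsilon)$. Give $s_k$ the laws $h_i$, and pin every $s_l$ with $l\ne j,k$ at $s_l(x)$. If $c$ is small, uniformly in $x\in N$, and $\delta$ is then small, this defines inputs in $\mathcal K(G)$. By (2), their $j$th slices are supported in $(s_j(x)-\varepsilon,s_j(x))$.

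The output consequently satisfies $s_j\le s_j(x)$, and (2) gives $s_k\ge s_k(x)-O(\delta)$. Letting $\delta\to0$ proves one case of (3). The other is symmetric.

There are at least three indices, so any pair (index, sign) can be reached from any other by at most three applications of (3). The $2(r+1)$ numbers $e_j^\pm(s_j(x))$ are therefore comparable within a factor $c^{-3}$. Two points with a common coordinate share one of these numbers. The point $(x_1,x_2^*,\dots,x_r^*)$ shares a coordinate with both $x$ and $x^*$. Hence all the numbers have a common positive lower bound on $N$. Take $J_j\subset s_j(N)$ shorter than this bound. ∎

We refer to the conclusion of Lemma 1 as *confinement*.

**Lemma 2.** *After shrinking the $J_j$, there is $C$ such that*
$$W_\infty(T_j(h),T_j(h'))\le C\max_iW_\infty(h_i,h_i')\qquad\text{for }h,h'\in\mathcal K(J_j)^n.$$

*Proof.* Choose $k,l$ so that $j,k,l$ are distinct. On the curve through $x^*$ along which only $s_j$ and $s_k$ vary, write $s_k=\chi(s_j)$. Here $\chi$ is a local diffeomorphism. Put $g=\chi_\#h$ and $d=\max_iW_\infty(h_i,h'_i)$.

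Couple $Z_i\sim h_i$ and $Z_i'\sim h_i'$ with $|Z_i-Z_i'|\le d$, and let $\pi_i$ be the law of $(Z_i',\chi(Z_i))$. For a smooth partition of unity $(\alpha_a)$ of mesh $\delta$, form
$$\sum_{a,b}\Big(\int\alpha_a\otimes\alpha_b\,d\pi_i\Big)\ \frac{\alpha_ah_i'}{\int\alpha_ah_i'}\otimes\frac{\alpha_bg_i}{\int\alpha_bg_i},$$
omitting terms of weight zero. This smooth density has margins exactly $h_i'$ and $g_i$, and its support is within $O(\delta)$ of that of $\pi_i$. Use it as the law of $(s_j,s_k)$, and pin the slices other than $j,k,l$ at their values at $x^*$.

By (2), these inputs satisfy $|s_l-s_l(x^*)|\le C(d+\delta)$. If the new $J_j$ is short enough, Lemma 1 applies to their $k$th and $l$th slices. Under the output, $\chi^{-1}(s_k)$ is therefore defined and the same bound on $s_l$ holds. Applying (2) again gives $|s_j-\chi^{-1}(s_k)|\le C'(d+\delta)$. Thus
$$W_\infty\big(T_j(h'),\chi^{-1}_\#T_k(g)\big)\le C'd.$$
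The case $h'=h$ identifies $\chi^{-1}_\#T_k(g)$ with $T_j(h)$. ∎

On the line, $W_\infty$ is the uniform distance between quantile functions, and mollification converges in this distance. By Lemma 2, $T_j$ extends to tuples of arbitrary probability measures with compact support in $J_j$. The extension retains unanimity and confinement. It is consistent for all input measures supported near $x^*$, as one sees by mollifying them and taking a weak limit of outputs.

### A.2 The Rule Is Locally a Mixture

**Lemma 3.** *There is a probability vector $w$ such that $T_j(h)=\sum_iw_ih_i$ for every $j$ and all $h$ supported sufficiently near $s_j(x^*)$.*

*Proof.* Fix $k\in\{2,\dots,r\}$ and hold all coordinates except $x_1,x_k$ at their values at $x^*$. By unanimity, outputs have the same fixed coordinates. Suppressing these, introduce the variables
$$X=\varphi(x_1,x_k^*)-\varphi(x^*),\quad Y=\varphi(x_1^*,x_k)-\varphi(x^*),\quad Z=\varphi(x_1,x_k)-\varphi(x^*).$$
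This is the usual normalization of a three-web [1]. Near the origin, $Z=X\oplus Y$ for a smooth operation with positive partial derivatives that satisfies $x\oplus0=x$ and $0\oplus y=y$.

Express $T_1,T_k,T_0$ in these variables. Inputs with $Y=0$, and inputs with $X=0$, show that the three maps coincide near zero. Call the common map $T$. Consistency now says that for pairs $(X_i,Y_i)$ there is an output pair $(X,Y)$ with
$$X\sim T(\mathcal L(X_i)_i),\qquad Y\sim T(\mathcal L(Y_i)_i),\qquad X\oplus Y\sim T(\mathcal L(X_i\oplus Y_i)_i),$$
where $\mathcal L$ denotes the law. All points below lie in a neighborhood of zero that is shrunk finitely many times.

*Step 1: $T$ preserves the stochastic order $\preceq$.* If $g_i\preceq g_i'$ for all $i$, couple $X_i\sim g_i$ and $Z_i\sim g_i'$ with $X_i\le Z_i$. Solving $Z_i=X_i\oplus Y_i$ gives $Y_i\ge0$. By confinement the output has $Y\ge0$, so $T(g)\preceq T(g')$.

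*Step 2: moving a common atom changes nothing else.* Fix $x>0$. For $a\in[0,1]^n$, let $B_x(a)$ be the tuple with entries $(1-a_i)\delta_0+a_i\delta_x$. Suppose for now that $a\in[0,\frac12]^n$. For $t<0$, put
$$\beta_i=(\tfrac12-a_i)\delta_0+a_i\delta_x,\qquad g_i^t=\tfrac12\delta_t+\beta_i.$$
Each $g_i^t$ lies between $\frac12\delta_t+\frac12\delta_0$ and $\frac12\delta_t+\frac12\delta_x$. By Step 1 and unanimity, $T(g^t)=\frac12\delta_t+\rho^t$ with $\rho^t$ supported in $[0,x]$.

Let $(X_i,Y_i)$ equal $(0,t)$, $(0,0)$, $(x,0)$ with probabilities $\frac12$, $\frac12-a_i$, $a_i$. The inputs for $X$ and $Z$ are $B_x(a)$ and $g^t$, and those for $Y$ all equal $\frac12\delta_t+\frac12\delta_0$.

Under the output, $Y=0$ implies $Z=X\ge0$. The events $\{Z=t\}$ and $\{Y=t\}$ both have probability $\frac12$, so they coincide, and $X=0$ on them. Hence
$$T(B_x(a))=\tfrac12\delta_0+\rho^t.\tag{4}$$
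In particular, $\rho^t=\rho$ does not depend on $t$.

*Step 3: two-point inputs have two-point outputs.* Choose $y<0$ with $y'=x\oplus y<0$. Then $y<y'$. Give $(X_i,Y_i)$ the law

| | $X=0$ | $X=x$ |
|---|---|---|
| $Y=0$ | $\frac12-a_i$ | $a_i$ |
| $Y=y$ | $a_i$ | $\frac12-a_i$ |

The inputs for $Z$ are $g_i=a_i\delta_y+(\frac12-a_i)\delta_{y'}+\beta_i$. Neither margin of the table depends on $i$. By unanimity the output lives on its four cells, so $T(g)$ is supported in $\{y,y',0,x\}$.

On the other hand, $g^y\preceq g\preceq g^{y'}$. Steps 1 and 2 give
$$\tfrac12\delta_y+\rho\ \preceq\ T(g)\ \preceq\ \tfrac12\delta_{y'}+\rho.$$
The outer quantile functions agree on $(\frac12,1)$, so the restriction of $T(g)$ to $[0,x]$ is $\rho$. By (4), $T(B_x(a))$ is supported in $\{0,x\}$.

*Step 4: the masses are linear.* We use an additivity argument like that of [15]. Write $\lambda_x(a)=T(B_x(a))(\{x\})$. For $a,b\in[0,\frac12]^n$, let $(X_i,Y_i)$ equal $(x,0)$, $(0,x)$, $(0,0)$ with probabilities $a_i$, $b_i$, $1-a_i-b_i$. The inputs for $Z$ are $B_x(a+b)$.

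By Step 3, the output has $X,Y\in\{0,x\}$. Confinement excludes $X=Y=x$, because $x\oplus x>x$. Thus $T(B_x(a+b))$ is supported in $\{0,x\}$, and
$$\lambda_x(a+b)=\lambda_x(a)+\lambda_x(b).$$
Since $\lambda_x$ is nonnegative and $\lambda_x(1,\dots,1)=1$, it follows that $\lambda_x(a)=\langle w(x),a\rangle$ on $[0,1]^n$ for a probability vector $w(x)$. For $x<x'$, Step 1 gives $w(x)\le w(x')$ componentwise. Hence $w(x)=w$ is constant.

Any two points $v<v'$ near zero can be written as $0\oplus v$ and $x\oplus v$. Taking $Y_i=v$ shows that $T$ is the $w$-mixture for all inputs on $\{v,v'\}$.

*Step 5: general inputs.* Let $g$ be supported in a small interval $[-\eta,\eta]$, and let $|t|<\eta$. Each $g_i$ dominates the law on $\{-\eta,t\}$ with upper mass $g_i([t,\eta])$. It is dominated by the law on $\{t,\eta\}$ with upper mass $g_i((t,\eta])$. Therefore
$$T(g)([t,\eta])\ge\sum_iw_ig_i([t,\eta]),\qquad T(g)((t,\eta])\le\sum_iw_ig_i((t,\eta]).$$
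The distribution functions of $T(g)$ and $\sum_iw_ig_i$ agree outside a countable set, so these measures are equal. Finally, $w$ does not depend on $k$, because $T_0$ occurs for every $k$. ∎

### A.3 From Local to Global

Call an open interval $J\subset I_j^\circ$ *good for $j$* if $T_j(h)=\sum_iw_ih_i$ for all $h\in\mathcal K(J)^n$.

**Lemma 4.** *Suppose that $J_k$ is good for every $k\ne j$, and put $V=\{x\in G:s_k(x)\in J_k\text{ for all }k\ne j\}$. Then every open interval $J\subset s_j(V)$ is good for $j$.*

*Proof.* We use only (2) and the charts, which are symmetric in the indices, so relabel to have $j=0$. Fix $h\in\mathcal K(J)^n$, supported in a compact interval $S\subset J$. Put $\bar h=\sum_iw_ih_i$ and $\nu=T_0(h)$.

A *section* is a piecewise continuous map $\gamma:S\to V$, with relatively compact range in $V$, such that $s_0(\gamma(z))=z$. For every section there is $A\in\mathcal P(\overline G)$ with
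$$R_0A=\nu,\qquad R_kA=(s_k\circ\gamma)_\#\bar h\quad(1\le k\le r).\tag{5}$$
To see this, write $\gamma(z)=(z,y(z))$ in the chart $(s_0,s_2,\dots,s_r)$ and take the inputs $\sum_a\alpha_a(z)h_i(z)b_a(y)$. Here $(\alpha_a)$ is a fine smooth partition of unity, and $b_a$ is a narrow smooth density centered at $y(z_a)$ for some $z_a\in S\cap\operatorname{supp}\alpha_a$. These inputs lie in $\mathcal K(V)$, have zeroth slices exactly $h_i$, and converge weakly to $\gamma_\#h_i$. Their other slices are averaged as mixtures. Any weak limit of outputs satisfies (5).

Partition $S$ into finitely many short intervals. By compactness, we can arrange that over each there is a smooth section along which only $s_0,s_1$ vary, and another along which only $s_0,s_2$ vary.

Use sections of the first kind throughout. Under $A$, the slices $s_2,\dots,s_r$ take finitely many values and $s_1$ has a density. When the other slices are fixed, $s_0$ is a bi-Lipschitz function of $s_1$ by (2). Hence $\nu$ is absolutely continuous.

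Now fix an interval $L$ of the partition, and put $m=\int_L\bar h$. Over $L$, use the section of the first kind, on which $s_k=y_k$ is constant for $k\ge2$. Over the other intervals, start with sections of the second kind and modify them as follows. For $k=2,\dots,r-1$ in turn, round $s_k$ down to a multiple of $\delta^{k-1}$, and restore $s_0=z$ by changing $s_{k+1}$ by $O(\delta^{k-1})$. When $r=2$, nothing is modified. For small $\delta$ this is a section, and outside $L$:

- $s_1$ takes values in a fixed finite set $F$;
- each of $s_2,\dots,s_{r-1}$ takes $O(\delta^{-1})$ values;
- $s_r$ lies in a set of Lebesgue measure $O(\delta^{r-2})$.

Take $A$ as in (5) and let $B=\{s_1\in F\}$. Since $s_1$ has a density over $L$, we have $A(B^c)=m$. Also $A(s_k=y_k)\ge m$ for every $k\ge2$.

Consider the event $B\cap\{s_k=y_k\}$. If $k=r$, then $s_0$ almost surely takes only finitely many values there. If $k<r$, then $(s_1,\dots,s_{r-1})$ takes $O(\delta^{-(r-3)})$ values there. By (2), $s_0$ then lies in a set of measure $O(\delta^{-(r-3)}\delta^{r-2})=O(\delta)$. The law of $s_0$ is the fixed absolutely continuous measure $\nu$, so in both cases
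$$A(B\cap\{s_k=y_k\})=o(1)\qquad\text{as }\delta\to0.$$

It follows that $s_k=y_k$ for all $k\ge2$ on $B^c$, apart from mass $o(1)$. By (5), the law of $s_1$ on $B^c$ is $(s_1\circ\gamma)_\#(\bar h1_L)$. Since $s_1,\dots,s_r$ determine the point, $A$ restricted to $B^c$ is within $o(1)$ in total variation of $\gamma_\#(\bar h1_L)$. Thus $\nu\ge\bar h1_L$. This holds for every interval of the partition, so $\nu\ge\bar h$. Both have mass one, so $\nu=\bar h$. ∎

**Lemma 5.** *Each $I_j^\circ$ is good for $j$.*

*Proof.* Consider the connected open sets $U\subset G$ containing $x^*$ for which every $s_j(U)$ is good. Lemma 3 provides one. The union of a chain of such sets is again such a set, because inputs have compact support. By Zorn's lemma there is a maximal $U$.

Suppose that $x\in G\cap\partial U$, and put $J_k=s_k(U)$. Choose points of $U$ tending to $x$ at which each increment $s_k-s_k(x)$ is nonzero and has a fixed sign $\sigma_k$. Then $J_k$ contains an open interval adjacent to $s_k(x)$ on side $\sigma_k$. By (2), both signs occur. Choose two indices with opposite signs, and let $j$ be a third index.

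In the chart $(s_k)_{k\ne j}$, take a small open box with a corner at $x$, lying on the sides $\sigma_k$. It is contained in the set $V$ of Lemma 4, as is $U$. By letting either of the two opposite increments dominate in (2), we see that $s_j$ takes values on both sides of $s_j(x)$ on this box. Lemma 4 therefore enlarges $J_j$ to a good interval containing $s_j(x)$.

Both sides are now available for the index $j$. For any $k\ne j$, choose $l\notin\{j,k\}$ and use the side $-\sigma_l$ for $j$. The same argument enlarges $J_k$ to a good interval containing $s_k(x)$.

We can thus add a small ball around $x$ to $U$, contrary to maximality. Since $G$ is connected, $U=G$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Lemma 5 proves Theorem 1 for rules on $\mathcal K(\Omega)$.

Let $T^{(m)}$ be unanimous rules on $\mathcal F$ with $\Delta(T^{(m)})\to0$, and let $\varepsilon_m\to0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By compactness of $\mathcal P(I_j)$, we can define
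$$T_j^\infty(h)=\lim_{\mathcal U}T_j^{(m)}(h^{\varepsilon_m}),\qquad h\in(R_j\mathcal K(\Omega))^n.$$
This rule is unanimous. For $k\in\mathcal K(\Omega)^n$, the inputs $(1-\varepsilon_m)k+\varepsilon_mu$ have approximate outputs in the compact set $\mathcal P(D)$. Their limit along $\mathcal U$ is an exact output for $k$. Thus $T^\infty$ is consistent, and hence is a mixture with fixed weights $w$. A sequence of counterexamples to Corollary 1 would contradict this, which proves the corollary.

Finally, let $T$ be a rule on $\mathcal F$ satisfying (R1)–(R3), and take $T^{(m)}=T$. Given $g\in(R_j\mathcal F)^n$, choose $h_q\in\mathcal K(I_j^\circ)^n$ converging to $g$ in $L^1$. For each $q$, there is $m$ with $\varepsilon_m<1/q$ such that $T_j(h_q^{\varepsilon_m})$ is within $1/q$ of the $w$-mixture of $h_q$. These inputs converge to $g$ in $L^1$, so (R3) gives $T_j(g)=\sum_iw_ig_i$. ∎

### A.5 Proof of Theorem 2

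Let $\theta$ be dependent. A minimal subset of $E\setminus\{\theta\}$ whose span contains $\theta$ has at least two elements, and together with $\theta$ it gives linked slices.

If $\Psi(\mathcal F)$ is convex, the averages (1) for these directions are everywhere defined and satisfy (R1)–(R3). By Theorem 1,
$$T^t(g_1,g_2)=(1-w(t))g_1+w(t)g_2,\qquad w(t)\in[0,1].$$
Symmetry gives $w(\frac12)=\frac12$. The identity $T^{(t+t')/2}=T^{1/2}(T^t,T^{t'})$ then gives $w(\frac{t+t'}2)=\frac12(w(t)+w(t'))$. Since $w$ is bounded, with $w(0)=0$ and $w(1)=1$, we obtain $w(t)=t$. Thus $\psi_\theta$ is affine.

The directions that are not dependent are linearly independent, so there are at most $p$ of them. This proves (i). Part (ii) follows because affine images of the convex set $\mathcal F$ are convex.

For (iii), suppose that $\Psi(\mathcal F)$ is an affine space. Take a dependent $\theta$ and $g_1\ne g_2$ in $R_\theta\mathcal F$. The range of $\psi_\theta$ contains the line through their images. Since $\psi_\theta$ is affine and injective, $g_1+t(g_2-g_1)$ is a density for every $t>1$. This is impossible. ∎

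### A.6 Proof of Corollary 2

Rescale the range of each slice to $[0,1]$. All slices are positive on $(0,1)$.

We first check (R3). For the quantile transformation it is immediate. For the log-ratio transformation, the average is proportional to $g_1^{1-t}g_2^t$, and Hölder's inequality applies.

For the LQD transformation, the average has quantile density proportional to $q_1^{1-t}q_2^t$, where $q_i=Q_i'$. It suffices to show that $g^m\to g$ in $L^1$ implies $q^m\to q$ in $L^1$. Since $Q^m\to Q$ uniformly, every weak $L^2$ limit point $v$ of $\sqrt{q^m}$ satisfies $v^2\le q$. Moreover,
$$\int v=\lim\int\sqrt{q^m}=\lim\int\sqrt{g^m}=\int\sqrt g=\int\sqrt q.$$
Hence $v=\sqrt q$. All these functions have $L^2$ norm one, so the convergence is strong, as required.

None of the three midpoints is a mixture. By symmetry, only equal weights need to be excluded. Take distinct slices $g_1,g_2$ that agree near the endpoints. The quantile midpoint has second moment smaller than that of the mixture by $d_W^2(g_1,g_2)/4$. For the other two transformations, the normalizing integral is less than one by the Cauchy–Schwarz inequality. The midpoint therefore differs from $g_1$ near zero, whereas the mixture does not.

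By Theorem 1, (R2) fails for some $f_1,f_2$. Their rescaled slices are continuous in $\theta$ as elements of $L^1$, so the midpoints are weakly continuous in $\theta$. If the infimum in the corollary were zero, compactness of $\mathcal P(D)$ would give a measure matching the midpoints for almost every $\theta$, and hence for every $\theta$. This is a contradiction. ∎

### A.7 Proof of Proposition 1

A density in $\mathcal F_b$ corresponds bijectively to $p$ margins and a copula density, all bounded away from zero and infinity. The formula $Q_\xi(t)=\int_0^te^\xi/\int_0^1e^\xi$ identifies such margins with bounded centered functions $\xi$. It also identifies positive $C^\kappa$ margins with centered $C^\kappa$ functions. Taking product densities proves the last assertion.

We use the following case of [4, Theorem 4.3]. For every bounded $\zeta$ on $[0,1]^p$, there are bounded $a_1,\dots,a_p$, unique up to constants with sum zero, such that
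$$c_\zeta(x)=\exp\Big(\zeta(x)+\sum_ja_j(x_j)\Big)$$
has uniform margins. Since $\Pi$ preserves boundedness and removes exactly the additive functions, $\Psi_*$ is the asserted bijection.

Suppose that $\|\zeta\|_\infty,\|\zeta'\|_\infty\le M$. The margin equations bound the oscillation of each $a_j$ by $2M$, so $|\log c_\zeta|\le2(p+1)M$. Additive functions are orthogonal to $c_\zeta-c_{\zeta'}$. Hence
$$e^{-2(p+1)M}\|c_\zeta-c_{\zeta'}\|_2^2\le\int(c_\zeta-c_{\zeta'})\log\frac{c_\zeta}{c_{\zeta'}}=\int(c_\zeta-c_{\zeta'})(\zeta-\zeta'),$$
and $\|c_\zeta-c_{\zeta'}\|_2\le C(M)\|\zeta-\zeta'\|_2$.

For densities on the cube that are bounded below by $b$, one has $d_W(c,c')\le Cb^{-1/2}\|c-c'\|_2$, by the $\dot H^{-1}$ bound of [18] and the Poincaré inequality. If $\|\xi\|_\infty,\|\xi'\|_\infty\le M$, then $Q_\xi$ is $e^{2M}$-Lipschitz and $\|Q_\xi-Q_{\xi'}\|_\infty\le C(M)\|\xi-\xi'\|_2$.

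Finally, $\Psi_*^{-1}(\xi_1,\dots,\xi_p,\zeta)$ is the image of $c_\zeta$ under $x\mapsto(Q_{\xi_j}(x_j))_j$. The Lipschitz bound follows from the triangle inequality. ∎
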